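# A Short Proof of Geometric Convergence for Spatial Hypercube Queueing Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypercube queueing model describes emergency units that are dispatched to spatially distributed calls. For the zero-queue model with heterogeneous service rates, Hua, Luo, Swersey, and Wen (2026) proposed the Conditional Probability Update (CPU) algorithm. Their main theorem states that, under a condition on the rates and with each inner loop run to convergence, the algorithm converges geometrically to the exact solution. We give a short, self-contained proof of this theorem, including its stated rate. The proof measures only the positive part of the error, which allows the nonlinear terms to be discarded by their sign. It also gives an explicit error bound and repairs a step in the original argument. A separate entropy argument shows that the same algorithm converges geometrically, with a different rate bound, when the condition on the rates is dropped.

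*Key words:* hypercube queueing model, conditional probabilities, geometric convergence, total variation

## 1. Introduction

Deploying ambulances and police cars requires knowing which units are likely to be busy at the same time. The hypercube model of Larson (1974) answers this question with a Markov chain on the $2^N$ configurations of $N$ units. Because the state space is large, its stationary distribution is usually computed iteratively.

One family of iterative methods works with probabilities conditioned on the number of customers. Takahashi and Takami (1976) developed such a method for $GI/G/c$ queues, and Brandwajn and Begin (2009) used conditional probabilities for multiserver queues with state-dependent arrivals and services. These schemes are related to iterative aggregation and disaggregation, for which Earle and Van Koten (2022) proved local convergence and reviewed the literature. More recently, Hua et al. (2026) introduced the CPU algorithm for the zero-queue hypercube model. Their Theorem 1 asserts geometric convergence to the exact solution under a condition that limits the heterogeneity of the service rates. Theirs is the only earlier proof of this theorem that we know of. It treats the inner loop by a summability argument, estimates differences between successive outer iterates, and then identifies the limit.

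Our main contribution is a simpler proof of that theorem under the same hypotheses. The difficulty is that the update contains mean service rates that depend on the iterates. We avoid estimating how these rates change. The total variation distance between two distributions can be computed from the positive part of their difference in either order, so we choose the order in which the change of rate is negative and drop it. The other two stages also shrink. The inner loop is an affine recursion in one real variable, and comparing each iterate directly with the exact solution leaves no limit to identify. We retain the constants $\Phi_n$ of Hua et al. and their induction over layers, but assume none of their results.

We also show that geometric convergence holds in the zero-queue model for all positive rates. This extension plays no part in the proof of the main theorem.

Section 2 sets up the model. Section 3 describes the algorithm, proves the main theorem in full, and states the extension. Section 4 concludes, and the E-Companion contains the proof of the extension.

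## 2. The Spatial Hypercube Queueing Model

Section 2.1 recalls the model, and Section 2.2 rewrites its balance equations one layer at a time.

### 2.1. Model

There are $N\ge2$ units, and calls arrive in a Poisson stream of rate $\lambda>0$. A call is assigned to the first free unit on the preference list of its demand node and is lost if no unit is free. Unit $i$ has exponential service times with rate $\nu_i>0$. A state $m$ records which units are busy, and *layer* $n$ is the set $\mathscr C_n$ of states with $n$ busy units.

Let $\lambda_{lm}$ and $\mu_{lm}$ be the transition rates from $l$ to $m$ by an arrival and by a service completion. Arrivals move up one layer and completions move down one layer. The total rates are

$$
\sum_m\lambda_{lm}=\lambda\quad(l\notin\mathscr C_N),\qquad \sum_m\mu_{lm}=\mu_l:=\sum_{i\text{ busy in }l}\nu_i. \tag{1}
$$

Every state leads to the all-busy state by arrivals and can be reached from it by completions. The chain therefore has a unique stationary distribution $\pi$, which is positive. For $1\le n\le N-1$ and $m\in\mathscr C_n$, its balance equation is

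$$
(\lambda+\mu_m)\pi_m=\sum_{l\in\mathscr C_{n-1}}\pi_l\lambda_{lm}+\sum_{l\in\mathscr C_{n+1}}\pi_l\mu_{lm}. \tag{2}
$$

### 2.2. Model Reformulation

Let $p(n)=\sum_{m\in\mathscr C_n}\pi_m$, and let $p_n(m)=\pi_m/p(n)$ be the conditional distribution on layer $n$. For a vector $x$ on a layer, write $\mu[x]=\sum_m\mu_mx_m$.

Fix $1\le n\le N-1$. Given distributions $y$ on $\mathscr C_{n-1}$ and $z$ on $\mathscr C_{n+1}$, define

$$
a_m(y)=\frac1\lambda\sum_l y_l\lambda_{lm},\qquad b_m(z)=\frac1{\mu[z]}\sum_l z_l\mu_{lm},\qquad m\in\mathscr C_n.
$$

By (1), both are distributions on $\mathscr C_n$. They describe where the system enters layer $n$ from below and from above. The *layer equation* for a vector $x$ on $\mathscr C_n$ is

$$
(\lambda+\mu_m)x_m=\mu[x]\,a_m(y)+\lambda\,b_m(z),\qquad m\in\mathscr C_n. \tag{3}
$$

In this notation, the reformulation of Hua et al. (2026) reads as follows.

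**Proposition 1 (Reformulation).** *The vector $x=p_n$ solves (3) with $y=p_{n-1}$ and $z=p_{n+1}$. Moreover, for $0\le n\le N$ and $m\in\mathscr C_n$,*

$$
\pi_m=\frac{G_n\,p_n(m)}{G_0+\dots+G_N},\qquad\text{where } G_n=\prod_{j=1}^n\frac{\lambda}{\mu[p_j]}. \tag{4}
$$

**Proof.** The stationary flows in the two directions between adjacent layers are equal:

$$
\lambda\,p(n-1)=\mu[p_n]\,p(n),\qquad 1\le n\le N. \tag{5}
$$

This gives (4). The right side of (2) equals $\lambda p(n-1)a_m(p_{n-1})+\mu[p_{n+1}]p(n+1)b_m(p_{n+1})$. Substituting (5) and dividing by $p(n)$ gives (3). ∎

## 3. Algorithm and Convergence Analysis

Section 3.1 states the algorithm, Section 3.2 proves the main theorem, and Section 3.3 treats arbitrary rates.

### 3.1. CPU Algorithm

The algorithm starts from the uniform distribution $p_n^1$ on each layer. Layers $0$ and $N$ have one state each and keep the value one. Iteration $k\ge2$ visits the layers $n=1,\dots,N-1$ in order. At layer $n$, it sets $p_n^{k,0}=p_n^{k-1}$ and runs the inner loop

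$$
(\lambda+\mu_m)\,p_n^{k,r}(m)=\frac{\mu[p_n^{k,r-1}]}{\lambda^k(n-1)}\sum_l p_{n-1}^k(l)\lambda_{lm}+\frac{\lambda^{k-1}(n)}{\mu[p_{n+1}^{k-1}]}\sum_l p_{n+1}^{k-1}(l)\mu_{lm} \tag{6}
$$

for $r=1,2,\dots$, where $\lambda^k(n)=\lambda\sum_m p_n^k(m)$. As in the theorem of Hua et al., $p_n^k$ denotes the limit of this loop, whose existence is proved in Lemma 1. The output $\pi^k$ is given by (4) with each $p_n$ replaced by $p_n^k$.

### 3.2. Convergence Analysis

For $1\le n\le N$, let $\overline\mu_n$ and $\underline\mu_n$ be the largest and smallest values of $\mu_m$ on $\mathscr C_n$, and let $\gamma_n=\overline\mu_n/\underline\mu_n$. We set $\gamma_{N+1}=1$, the value Hua et al. implicitly use when evaluating $\Phi_N$. Their constants are

$$
\Phi_n=\frac{\lambda}{\lambda+\underline\mu_n}\Bigg(\sum_{q=2}^n\gamma_q\prod_{j=q}^n\frac{\overline\mu_j}{\lambda+\underline\mu_{j-1}}+\gamma_{n+1}\Bigg),
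$$

or equivalently,

$$
\Phi_0=0,\qquad(\lambda+\underline\mu_n)\Phi_n=\overline\mu_n\Phi_{n-1}+\lambda\gamma_{n+1}. \tag{7}
$$

**Assumption 1 (Hua et al. 2026, Assumption 3.1).** *$\Phi_n<1$ for $1\le n\le N-1$.*

By (7), $\Phi_n$ is at least the weighted average $(\underline\mu_n\Phi_{n-1}+\lambda)/(\underline\mu_n+\lambda)$ of $\Phi_{n-1}$ and $1$, with equality when $n=N$. Assumption 1 therefore gives $0<\Phi_1<\dots<\Phi_N<1$.

The proof rests on two lemmas, neither of which needs Assumption 1. In both, $1\le n\le N-1$.

**Lemma 1 (Solution within a Layer).** *For any distributions $y$ and $z$, Equation (3) has a unique solution $F_n(y,z)$, and this solution is a distribution. Every inner loop converges, and $p_n^k=F_n(p_{n-1}^k,p_{n+1}^{k-1})$.*

**Proof.** Write $a=a(y)$ and $b=b(z)$, and let $x_m(s)=(sa_m+\lambda b_m)/(\lambda+\mu_m)$. The solutions of (3) are the vectors $x(s)$ with $s=\mu[x(s)]$. The map $s\mapsto\mu[x(s)]$ is affine, with positive intercept and slope $\sum_m a_m\mu_m/(\lambda+\mu_m)\in(0,1)$. It thus has a unique fixed point, which is positive and attracts every orbit. Hence (3) has a unique solution $x$, and $x\ge0$. Summing (3) gives $\lambda\sum_m x_m+\mu[x]=\mu[x]+\lambda$, so $\sum_m x_m=1$.

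Now proceed in the order of the algorithm. If all earlier limits are distributions, then $\lambda^k(n-1)=\lambda^{k-1}(n)=\lambda$. With $y=p_{n-1}^k$ and $z=p_{n+1}^{k-1}$, the loop (6) reads $p_n^{k,r}=x(\mu[p_n^{k,r-1}])$, so it converges to the distribution $F_n(y,z)$. ∎

Write $t^+=\max(t,0)$. The total variation distance between two distributions is

$$
d(x,x')=\sum_m(x_m-x'_m)^+=\sum_m(x'_m-x_m)^+.
$$

The two sums agree because $x$ and $x'$ have the same mass. In particular, $|x_m-x'_m|\le d(x,x')\le1$.

**Lemma 2 (One-Sided Comparison).** *If $x=F_n(y,z)$ and $x'=F_n(y',z')$, then*

$$
(\lambda+\underline\mu_n)\,d(x,x')\le\overline\mu_n\,d(y,y')+\lambda\gamma_{n+1}\,d(z,z').
$$

**Proof.** Write $a,a',b,b'$ for $a(y),a(y'),b(z),b(z')$. The definitions and (3) give

$$
\begin{aligned}
a_m-a'_m&\le\frac1\lambda\sum_l(y_l-y'_l)^+\lambda_{lm},\\
b_m-b'_m&\le\frac1{\mu[z]}\sum_l(z_l-z'_l)^+\mu_{lm}&&\text{if }\mu[z]\ge\mu[z'],\\
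(\lambda+\mu_m)(x_m-x'_m)&\le\mu[x]\,(a_m-a'_m)^++\lambda\,(b_m-b'_m)^+&&\text{if }\mu[x]\le\mu[x'].
\end{aligned}
$$

In the last two lines we replaced $\mu[z']$ by $\mu[z]$ and $\mu[x']$ by $\mu[x]$, which can only decrease the term being subtracted. The right sides are nonnegative, so we may take positive parts on the left. Summing over $m$ and using (1) yields, respectively,

$$
d(a,a')\le d(y,y'),\qquad d(b,b')\le\gamma_{n+1}\,d(z,z'),
$$

$$
(\lambda+\underline\mu_n)\,d(x,x')\le\overline\mu_n\,d(a,a')+\lambda\,d(b,b').
$$

Each of these three inequalities is unchanged when primed and unprimed vectors are exchanged, so each holds without its ordering condition. Substituting the first two into the third proves the lemma. ∎

**Theorem 1 (Geometric Convergence).** *Under Assumption 1, for all $k\ge1$, $0\le n\le N$, and $m\in\mathscr C_n$,*

$$
d(p_n^k,p_n)\le\Phi_{N-1}^{\,k-1}\qquad\text{and}\qquad\big|p_n^{k+1}(m)-p_n^k(m)\big|\le\theta\,\Phi_N^{\,k},
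$$

*where $\theta=2/\Phi_N$ and $\Phi_{N-1}<\Phi_N<1$. The output converges to the exact hypercube solution, with $\max_m|\pi_m^k-\pi_m|=O(\Phi_{N-1}^{\,k})$.*

**Proof.** Let $e_n^k=d(p_n^k,p_n)$ and $E_k=\max_n e_n^k$, so that $e_0^k=e_N^k=0$ and $E_1\le1$. By Proposition 1 and Lemma 1,

$$
p_n=F_n(p_{n-1},p_{n+1}),\qquad p_n^k=F_n(p_{n-1}^k,p_{n+1}^{k-1}).
$$

Fix $k\ge2$. We claim that $e_n^k\le\Phi_nE_{k-1}$ for $0\le n\le N-1$. This is clear for $n=0$. If it holds for $n-1$, then Lemma 2 and (7) give

$$
e_n^k\le\frac{\overline\mu_n\Phi_{n-1}+\lambda\gamma_{n+1}}{\lambda+\underline\mu_n}\,E_{k-1}=\Phi_nE_{k-1}.
$$

Thus $E_k\le\Phi_{N-1}E_{k-1}$, which proves the first bound. The second follows from $E_{k+1}+E_k\le2\Phi_N^{k-1}$. Finally, the right side of (4) is a smooth function of the layer distributions. These range over a compact convex set, so the function is Lipschitz and the output error is $O(E_k)$. ∎

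**Remark 1.** Hua et al. (2026, §EC.1.3) state the inequality of Lemma 2 for successive iterates. Their derivation bounds

$$
\big\|\mu[p_n^{k+1}]\,a(p_{n-1}^{k+1})-\mu[p_n^k]\,a(p_{n-1}^k)\big\|_1\quad\text{by}\quad\overline\mu_n\big\|p_{n-1}^{k+1}-p_{n-1}^k\big\|_1.
$$

This step is valid for homogeneous service rates, but in general it omits the change in the mean rate. For $n=1$, the first expression is $|\mu[p_1^{k+1}]-\mu[p_1^k]|$ and the second is zero. Lemma 2 shows that their resulting recursion is nevertheless correct.

When all units have the same rate $\nu$, Equation (7) becomes $1-\Phi_n=\frac{n\nu}{\lambda+n\nu}(1-\Phi_{n-1})$. Assumption 1 then holds, and we recover their homogeneous result with an explicit error bound.

**Corollary 1 (Homogeneous Setting).** *If $\nu_i=\nu$ for all $i$, then for all $n$ and all $k\ge1$,*

$$
d(p_n^k,p_n)\le\Bigg(1-\prod_{j=1}^{N-1}\frac{j\nu}{\lambda+j\nu}\Bigg)^{k-1}.
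$$

### 3.3. Extension to Arbitrary Service Rates

Assumption 1 can fail at moderate load. For example, three units with rates $1,2,3$ and $\lambda=3$ have $\Phi_1=5/4$. Hua et al. observed convergence in all of their experiments, and the next result accounts for this.

**Theorem 2 (Arbitrary Rates).** *Consider the zero-queue model with any positive $\lambda,\nu_1,\dots,\nu_N$, and let*

$$
\psi=1-\prod_{n=1}^{N-1}\frac{\lambda}{\lambda+\overline\mu_n}\in(0,1).
$$

*The iterates of Section 3.1 satisfy $d(p_n^k,p_n)=O(\psi^{k/2})$ for every $n$, and $\max_m|\pi_m^k-\pi_m|=O(\psi^{k/2})$. The implied constants depend on the system.*

**Proof** (Sketch). We measure the errors in the upward and downward flows out of each layer by relative entropy. The logarithm turns the change in the mean service rate into an additive term, which cancels by (5). Summing over layers shows that the total downward error contracts by the factor $\psi$ in each iteration. The complete proof is in §EC.1. ∎

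## 4. Conclusion

The convergence theorem of Hua et al. (2026) follows from a scalar fixed-point equation, a one-sided comparison, and an induction over layers. Under their assumption, the error of every conditional probability at iteration $k$ is at most $\Phi_{N-1}^{k-1}$. Without the assumption, convergence is still geometric. Like the original theorem, both results concern the zero-queue system with inner loops run to convergence. We have not analyzed early stopping of those loops, although the proof of Lemma 1 shows that each limit can be computed exactly by solving one scalar linear equation.

## References

Brandwajn A, Begin T (2009) Preliminary results on a simple approach to G/G/c-like queues. *Analytical and Stochastic Modeling Techniques and Applications* (Springer, Berlin).

Cover TM, Thomas JA (2006) *Elements of Information Theory*, 2nd ed. (Wiley, Hoboken, NJ).

Earle G, Van Koten B (2022) Aggregation methods for computing steady-states in statistical physics. arXiv:2209.11164.

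Holley R, Stroock D (1987) Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics* 46:1159–1194.

Hua C, Luo J, Swersey AJ, Wen Y (2026) A geometrically convergent solution to spatial hypercube queueing models. arXiv:2603.03019.

Kelly FP (1979) *Reversibility and Stochastic Networks* (Wiley, Chichester).

Künsch HR (2001) State space and hidden Markov models. *Complex Stochastic Systems* (Chapman & Hall/CRC, Boca Raton, FL).

Larson RC (1974) A hypercube queuing model for facility location and redistricting in urban emergency services. *Computers & Operations Research* 1(1):67–95.

Sprungk B (2020) On the local Lipschitz stability of Bayesian inverse problems. arXiv:1906.07120.

Takahashi Y, Takami Y (1976) A numerical method for the steady-state probabilities of a GI/G/c queueing system in a general class. *Journal of the Operations Research Society of Japan* 19(2):147–157.

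# E-Companion

## EC.1. Proof of Theorem 2

All iterates are positive. Indeed, the initial vectors are positive, and $b(z)>0$ whenever $z>0$, because every state outside $\mathscr C_N$ can be entered by a completion. For $m\in\mathscr C_n$, let $u_m^k=p_n^k(m)/p_n(m)$. For $n\ge1$, let

$$
s_n^k=\frac{\mu[p_n^k]}{\mu[p_n]},\qquad Q_n=\sum_{m\in\mathscr C_n}\mu_m\pi_m=\lambda\,p(n-1),
$$

where the last equality is (5). Define the upward errors for $0\le n\le N-1$ and the downward errors for $1\le n\le N$ by

$$
U_n^k=-\lambda\sum_{m\in\mathscr C_n}\pi_m\log u_m^k,\qquad D_n^k=-\sum_{m\in\mathscr C_n}\mu_m\pi_m\log\frac{u_m^k}{s_n^k}.
$$

Note that $U_0^k=D_N^k=0$. Below, $1\le n\le N-1$.

**(i) Comparing the two errors.** Let $h(t)=t-1-\log t\ge0$. With sums taken over $\mathscr C_n$, we have $\sum\pi_mu_m^k=p(n)$ and $\sum\mu_m\pi_mu_m^k=s_n^kQ_n$. It follows that

$$
U_n^k=\lambda\sum\pi_m\,h(u_m^k),
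$$

$$
D_n^k=\sum\mu_m\pi_m\,h(u_m^k/s_n^k)=\sum\mu_m\pi_m\,h(u_m^k)-Q_n\,h(s_n^k).
$$

Hence, for all $k\ge1$,

$$
0\le\lambda D_n^k\le\overline\mu_nU_n^k. \tag{EC.1}
$$

**(ii) Updating one layer.** Let $k\ge2$. By Lemma 1, $p_n^k$ solves (3) with $y=p_{n-1}^k$ and $z=p_{n+1}^{k-1}$. Multiplying that equation by $p(n)$ and using (5) gives

$$
(\lambda+\mu_m)\pi_m\,u_m^k=\sum_{l\in\mathscr C_{n-1}}\pi_l\lambda_{lm}\,s_n^ku_l^k+\sum_{l\in\mathscr C_{n+1}}\pi_l\mu_{lm}\,\frac{u_l^{k-1}}{s_{n+1}^{k-1}}.
$$

By (2), this expresses $u_m^k$ as a weighted average of the numbers $s_n^ku_l^k$ and $u_l^{k-1}/s_{n+1}^{k-1}$. Apply Jensen's inequality to $-\log$, multiply by $(\lambda+\mu_m)\pi_m$, and sum over $m\in\mathscr C_n$. By (1), the result is

$$
U_n^k+D_n^k-Q_n\log s_n^k\le U_{n-1}^k-\lambda\,p(n-1)\log s_n^k+D_{n+1}^{k-1}.
$$

The terms in $\log s_n^k$ cancel, leaving

$$
U_n^k+D_n^k\le U_{n-1}^k+D_{n+1}^{k-1}. \tag{EC.2}
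$$

**(iii) Completing one iteration.** Let $S_k=\sum_{j=1}^{N-1}D_j^k$. Fix $k\ge2$ and set $R_n=S_{k-1}-\sum_{j=1}^nD_j^k$, so that $R_0=S_{k-1}$ and $R_{N-1}=S_{k-1}-S_k$. Summing (EC.2) over layers $1,\dots,n$ gives

$$
U_n^k+\sum_{j=1}^nD_j^k\le\sum_{j=2}^{n+1}D_j^{k-1}\le S_{k-1},
$$

that is, $U_n^k\le R_n$. By (EC.1),

$$
\lambda(R_{n-1}-R_n)=\lambda D_n^k\le\overline\mu_nR_n,\qquad\text{so}\qquad R_n\ge\frac{\lambda}{\lambda+\overline\mu_n}\,R_{n-1}.
$$

Iterating yields $R_{N-1}\ge(1-\psi)R_0$, which says that $S_k\le\psi S_{k-1}$. Therefore $U_n^k\le S_{k-1}\le\psi^{k-2}S_1$.

**(iv) Returning to total variation.** Pinsker's inequality states that $2d(x,x')^2\le\sum_m x_m\log(x_m/x'_m)$ for positive distributions $x$ and $x'$, with natural logarithms (Cover and Thomas 2006, Lemma 11.6.1). Taking $x=p_n$ and $x'=p_n^k$, we obtain

$$
2\lambda\,p(n)\,d(p_n^k,p_n)^2\le U_n^k\le\psi^{k-2}S_1.
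$$

This proves the first bound. The bound on $\pi^k$ follows from the Lipschitz property of (4), as in Theorem 1. ∎

## EC.2. Related Techniques

Several ingredients above have classical counterparts. The bound on $d(b,b')$ in Lemma 2 is a form of the stability of a distribution under Bayesian reweighting, which is familiar from nonlinear filtering (Künsch 2001). Sprungk (2020, Theorem 8) gives a version with an additional factor of two. In §EC.1, step (i) follows the bounded-perturbation argument of Holley and Stroock (1987), and step (ii) adapts the standard convexity proof that relative entropy decreases along a Markov chain (see Kelly 1979, Chapter 1).
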